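\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\frho}{f_\rho}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Kernel Interpolation on Noiseless Problems:\\ Near-Bayes Learning Curves and the Threshold for Zero Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimum-norm interpolation with the Laplace kernel on noiseless regression problems whose target lies outside the Reproducing Kernel Hilbert Space (RKHS). The input distribution and the dimension are arbitrary. Our main result concerns random targets that are at least as rough as the kernel, such as Mat\'ern fields of smoothness $\nu\le1/2$. On these targets, the risk of interpolation is at most $151$ times the Bayes-optimal learning curve averaged over the sample size. Thus, in this averaged sense, tuning the kernel, the bandwidth, and the regularization gains at most an absolute constant over a single parameter-free interpolant. We also determine the worst-case risk under a source condition of order $\beta\le1/2$. It is of order $n^{1-4\beta}$ for $\beta\ge1/4$, and it does not vanish for $\beta\le 1/4$, even with truncation and a randomized sample size.
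\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent samples from an unknown distribution $\rho_X$ on $\R^d$, labeled without noise by an unknown function, $y_i=\frho(x_i)$. We look for a predictor $\hat f$ with small risk
\[
\Risk(\hat f):=\int\big(\hat f(x)-\frho(x)\big)^2\,d\rho_X~.
\]
Kernel Ridge Regression (KRR) minimizes $\lambda\|f\|^2+\frac1n\sum_i(f(x_i)-y_i)^2$ over an RKHS $\HK$. As $\lambda\to0$, it returns the function of minimum norm that fits the labels exactly.

On standard datasets the choice $\lambda=0$ is hard to beat, notably with the Laplace kernel \cite{BMM18,LR20}. Jun, Cutkosky, and Orabona \cite{JCO19} proposed that the absence of label noise is the reason. For their truncated and randomized version of KRR, called KTR$^3$, they proved that $\lambda=0$ has risk $O(1/n)$ on noiseless problems with $\frho\in\HK$, whatever $\rho_X$ is. As soon as $\frho\notin\HK$, their guarantees need $\lambda>0$.

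For the Laplace kernel, however, $\frho\in\HK$ means that the target has $(d+1)/2$ square-integrable derivatives. So the explanation leaves out most targets of interest. The results that do reach outside $\HK$ assume nearly equispaced inputs or well-behaved eigenfunctions. Hence, it is unclear whether zero regularization is a sound choice for noiseless problems, or only for those with very regular inputs.

We settle this question for the Laplace kernel, for both typical and worst-case targets. For typical rough targets, interpolation is within an absolute constant of the averaged learning curve of the optimal algorithm, although that algorithm knows the law of the target. This holds for \emph{each} input distribution, in every dimension and at every sample size. For worst-case targets, there is a threshold halfway between $\mathcal L^2$ and $\HK$. Above it, interpolation learns under every input distribution, at a rate that we determine up to constants. Below it, there is no distribution-free rate.

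The proofs use no concentration inequality and no bound on the smallest eigenvalue of the Gram matrix. They rest on one algebraic identity for Euclidean distances, which gives matrix inequalities valid on every finite set of points.

Section~\ref{sec:setting} describes the two models of the target. Section~\ref{sec:main} states the results and proves the main one. Section~\ref{sec:rel} compares them with earlier work, and Section~\ref{sec:conc} lists limitations and open problems.

\section{Setting and Notation: Rough Targets and Source Condition}
\label{sec:setting}

Throughout, $\rho_X$ is any Borel probability measure on $\R^d$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\rho$ is the norm of $\mathcal L^2(\rho_X)$. Let
\[
K_t(x,x'):=e^{-t|x-x'|}~.
\]
The learner uses $K:=K_1$, with RKHS $\HK$ and norm $\|\cdot\|$. Any other bandwidth reduces to this one by rescaling the inputs.

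We consider two alternative assumptions. The first one describes a typical target.
\begin{assumption}[Rough Random Target]\label{as:rough}
The target $\frho$ is a jointly measurable random function, independent of the inputs. For some finite measure $\pi$ on $[1,\infty)$,
\[
\E[\frho(x)\frho(x')]=C(x,x'):=\int K_t(x,x')\,d\pi(t)~.
\]
\end{assumption}
The density $\pi(t)\propto(t^2-t_0^2)^{-\nu-1/2}$ on $(t_0,\infty)$ gives the Mat\'ern covariance of smoothness $\nu\in(0,1/2)$ and length scale $1/t_0$. A point mass gives $\nu=1/2$. So the assumption covers every Mat\'ern field with $\nu\le1/2$ and length scale at most the bandwidth. The target need not be Gaussian. For example, it can assign independent random signs to the cells of a Poisson hyperplane tessellation.

To define the benchmark, for a kernel $C$ and a finite set $Y$ let
\[
\delta_C(x\mid Y):=\min_{w\in\R^Y}\ C(x,x)-2\sum_{y\in Y}w_yC(x,y)+\sum_{y,y'\in Y}w_yw_{y'}C(y,y')~.
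\]
This is the conditional variance at $x$ of a Gaussian field with covariance $C$ observed on $Y$. The \emph{optimal learning curve} is
\[
\varepsilon_k:=\E\,\delta_C\big(x_{k+1}\mid\{x_1,\dots,x_k\}\big),\qquad k\ge0~.
\]
With $k$ samples, no method that is linear in the labels has expected risk below $\varepsilon_k$. This includes KRR with any kernel and any $\lambda$, chosen with knowledge of $\pi$ and $\rho_X$. If $\frho$ is a centered Gaussian field, $\varepsilon_k$ is the smallest expected risk of any algorithm.

The second assumption is the usual one for a fixed target. Let $(L_Kf)(x)=\int K(x,x')f(x')\,d\rho_X(x')$.
\begin{assumption}[Source Condition]\label{as:source}
The target $\frho$ is in the range of $L_K^\beta$ for some $0<\beta\le1/2$.
\end{assumption}
The case $\beta=1/2$ corresponds to $\frho\in\HK$, and smaller values allow rougher targets.

\section{Kernel Interpolation without Regularization}
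\label{sec:main}

The algorithm we analyze is the minimum-norm interpolant
\[
\hat f_n:=\operatorname*{argmin}\big\{\|f\|\ :\ f\in\HK,\ f(x_i)=y_i\text{ for } i\le n\big\}~.
\]
Let $T$ denote clipping to $[-1,1]$. For labels in $[-1,1]$, KTR$^3$ with $\lambda=0$ returns $T\circ\hat f_k$, with $k$ uniform on $\{0,\dots,n-1\}$. Our upper bounds need neither the clipping nor the random $k$.

Theorem~\ref{thm:main} is our main result. Theorem~\ref{thm:source} treats fixed targets, and Theorem~\ref{thm:lower} gives lower bounds for both settings. The last two are proved in the Appendix.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:rough}, for every $d$, every $\rho_X$, and every $n\ge1$,
\[
\varepsilon_n\ \le\ \E\,\Risk(\hat f_n)\ \le\ \frac{151}{n+1}\sum_{k=0}^n\varepsilon_k~,
\]
where the expectation is over the inputs and the target.
\end{theorem}

\begin{theorem}\label{thm:source}
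Under Assumption~\ref{as:source}, for every $d$, every $\rho_X$, and every $n\ge1$,
\[
\E\,\Risk(\hat f_n)\le5\,\|L_K^{-\beta}\frho\|_\rho^2\,(n+1)^{1-4\beta}~.
\]
Moreover, $\E\,\Risk(\hat f_n)\to0$ on every fixed problem with $\beta\ge1/4$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$.
\begin{itemize}
\item[(i)] For every $\beta\in(0,1/2]$ there is a noiseless problem on a finite subset of $\R^{3n+1}$, with $|\frho|\le1$ and $\|L_K^{-\beta}\frho\|_\rho\le1$, such that
\[
\E\,\Risk(\hat f_k)\ \ge\ \E\,\Risk(T\circ\hat f_k)\ \ge\ c\min\big(1,n^{1-4\beta}\big)\qquad\text{for all } n/2\le k\le n~.
\]
\item[(ii)] There is a problem satisfying Assumption~\ref{as:rough} with $\varepsilon_n\le3/n$ and $\E\,\Risk(\hat f_n)\ge c/\ln n$.
\end{itemize}
\end{theorem}

\paragraph{Remark.} The average in Theorem~\ref{thm:main} is the risk of the optimal algorithm trained on a random prefix of the sample, which is the randomization used by KTR$^3$. By Theorem~\ref{thm:lower}(ii), the average cannot be replaced by $\varepsilon_n$ in general. The two are of the same order when $\varepsilon_k$ is of order $k^{-p}$ with $p<1$.

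\medskip
Theorem~\ref{thm:main} has the following consequences, also proved in the Appendix.
\begin{cor}\label{cor:main}\
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:rough}, if $\varepsilon_k\le B(k+1)^{-p}$ for all $k$ and some $p\in[0,1)$, then $\E\,\Risk(\hat f_n)\le\frac{151B}{1-p}(n+1)^{-p}$.
\item[(ii)] Let $C$ be Mat\'ern with $\nu\le1/2$ and length scale at most $1$. Let $s>2\nu$, and suppose that the support of $\rho_X$ is covered by $Mr^{-s}$ balls of radius $r$, for all $r\le1$. Then $\E\,\Risk(\hat f_n)=O(n^{-2\nu/s})$, with a constant that does not depend on $d$.
\item[(iii)] Replace $\hat f_n$ by the unique interpolant of the form
\[
x\mapsto c_0-\sum_{i}c_i|x-x_i|,\qquad\sum_{i\ge1}c_i=0~.
\]
Then Theorem~\ref{thm:main} holds for every finite measure $\pi$ on $[0,\infty)$. Equivalently, it holds for every covariance that is a continuous, completely monotone function of $|x-x'|$.
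\end{itemize}
\end{cor}

Three comments help to read these results.
\begin{itemize}
\item The rule in Corollary~\ref{cor:main}(iii) has no parameter. With the same constant, it competes on Mat\'ern covariances with $\nu\le1/2$, on $e^{-(r/\ell)^\gamma}$ and $(1+(r/\ell)^\gamma)^{-q}$ with $0<\gamma\le1$ and $q>0$, and on their mixtures, at all length scales $\ell$.
\item With $\lambda=1/n$, KTR$^3$ has risk at most $2n^{-2\beta}$ on the problems of Theorem~\ref{thm:lower}(i), by \cite[Theorem~1]{JCO19}. Hence, in the worst case, $\lambda=0$ matches tuned regularization only at $\beta=1/2$. It is polynomially slower for $1/4<\beta<1/2$, and it has no uniform rate for $\beta\le1/4$.
\item Theorem~\ref{thm:main} fails if the learner uses a Gaussian kernel or a Mat\'ern kernel with $\nu>1/2$. Write such a kernel as $\phi(|x-x'|)$, so that $1-\phi(r)=o(r)$ and $\phi'(1)\ne0$. Take $\rho_X$ uniform on $\{-\eta,\eta,1\}$, $C=K_{1/\eta}$, and $n=2$. If the sample is $\{\pm\eta\}$, the prediction at $1$ puts weight $\frac{\phi(1-\eta)-\phi(1+\eta)}{1-\phi(2\eta)}$ on half the difference of the labels, and a bounded weight on their sum. So the risk diverges as $\eta\to0$, while $\varepsilon_k\le1$.
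\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bound holds because $\hat f_n$ is linear in the labels. For the upper bound, we compare the leave-one-out error of the learner with the \emph{online} error of the optimal predictor, on an arbitrary sequence of points. We expand the target in Lagrange functions of its own covariance. We then bound the error of the learner on each of them by testing the interpolation equations against a weight that grows like the distance from a node. The idea of such a weighted test comes from the work of Mayboroda and Maz'ya \cite{MM14} on polyharmonic equations in arbitrary domains. Lemma~\ref{lem:B} is a dimension-free counterpart of it that also compares different bandwidths.

\paragraph{Finite sets.} Fix a finite set $X\subset\R^d$. We view functions as vectors and kernels as matrices indexed by $X$. The symbol $\circ$ denotes the entrywise product, which preserves positive semidefiniteness. For $Q\succeq0$, let $\|u\|_Q:=\sup\{\alpha^\top u:\alpha^\top Q\alpha\le1\}$ be the RKHS norm of $u$ for the kernel $Q$. The definition and the Cauchy--Schwarz inequality give
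\begin{equation}\label{eq:facts}
\|Q\alpha\|_Q^2=\alpha^\top Q\alpha,\qquad
Q\preceq cQ'\ \Rightarrow\ \|u\|_{Q'}^2\le c\|u\|_Q^2,\qquad
\Big\|\sum_ju_j\Big\|^2_{\sum_jQ_j}\le\sum_j\|u_j\|_{Q_j}^2~.
\end{equation}
They also give $\|hu\|_{(hh^\top)\circ Q}\le\|u\|_Q$, where $hu$ is the pointwise product of two functions.

Let $W_Xf$ be the vector of leave-one-out residuals of $K$-interpolation on $X$. By the standard formula \cite{Dub83},
\begin{equation}\label{eq:loo}
(W_Xf)(x)=d_x\alpha_x,\qquad\alpha=K^{-1}f,\qquad d_x=\delta_K(x\mid X\setminus\{x\})=1/(K^{-1})_{xx}~.
\end{equation}
If $X$ is the set of distinct points among $x_1,\dots,x_{n+1}$, exchangeability gives
\begin{equation}\label{eq:exch}
\E\,\Risk(\hat f_n)\le\frac{\E\|W_X\frho\|_2^2}{n+1}~,
\end{equation}
since a point that appears twice has zero leave-one-out error.

For $o\in Y\subseteq X$, the \emph{$K_t$-Lagrange function} of $o$ in $Y$ is the function $\chi=K_t\gamma$, with $\gamma$ supported on $Y$, that equals $1$ at $o$ and $0$ on $Y\setminus\{o\}$. It satisfies
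\begin{equation}\label{eq:H}
\|\chi\|_{K_t}^2=\gamma^\top\chi=\gamma_o=1/\delta_{K_t}(o\mid Y\setminus\{o\})\ge1~.
\end{equation}
Order $X$ as $z_1,\dots,z_m$, and let $\chi_j$ be the $K_t$-Lagrange function of $z_j$ in $\{z_1,\dots,z_j\}$. The Cholesky factorization of $K_t$ reads
\begin{equation}\label{eq:chol}
K_t=\sum_{j=1}^m\delta_j^t\,\chi_j\chi_j^\top,\qquad\delta_j^t:=\delta_{K_t}\big(z_j\mid\{z_1,\dots,z_{j-1}\}\big)~.
\end{equation}

\paragraph{Kernels centered at a node.} Fix $o\in X$ and translate it to the origin. Define the functions $a(x)=|x|$ and $g_t=e^{-ta}=K_t(\cdot,o)$, and the kernels
\[
\sigma=|x|+|x'|,\qquad\kappa=|x|+|x'|-|x-x'|,\qquad P=|x||x'|+\langle x,x'\rangle~.
\]
Powers and exponentials of these three kernels are entrywise. Note that $P\succeq aa^\top$ and $e^{-t\sigma}=g_tg_t^\top$. Conditioning on the value at $o$ turns $K_t$ into
\[
\bar K_t:=K_t-g_tg_t^\top=e^{-t\sigma}\circ(e^{t\kappa}-1)=\sum_{j\ge1}T_{t,j},\qquad T_{t,j}:=e^{-t\sigma}\circ\frac{(t\kappa)^j}{j!}~.
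\]
We write $g=g_1$ and $\bar K=\bar K_1$. The kernels $\kappa$, $P$, and $\bar K_t$ vanish on the row and column of $o$.

The next two lemmas are proved in the Appendix.
\begin{lemma}\label{lem:had}
If $Q\succ0$, then $Q\circ Q\succeq\operatorname{diag}\big(1/(Q^{-1})_{ii}^2\big)$.
\end{lemma}

\begin{lemma}\label{lem:sch}
Let $t\ge1$, and let $Z$ be a centered Gaussian vector with covariance $K$. Then
\begin{itemize}
\item[(a)] $K_t\preceq tK$;
\item[(b)] $\kappa\succeq\Cov\big((Z_x-Z_o)_{x\in X}\big)\succeq\bar K\succeq0$;
\item[(c)] $\|ag_t\|_{K_t}^2\le2/t^2$.
\end{itemize}
\end{lemma}
In particular, each $T_{t,j}$ is positive semidefinite. The kernel $\sigma$ is indefinite, so its product with $\bar K_t$ has no obvious sign. The following lemma is the core of the proof.

\begin{lemma}\label{lem:B}
For $t>0$, let $B_t:=\frac1t\,\sigma\circ\bar K_t-P\circ e^{-t\sigma}$. Then
\begin{equation}\label{eq:B}
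B_t=\frac{\kappa\circ\bar K_t}{2t}+P\circ\sum_{j\ge1}\frac{T_{t,j}}{j+1}\succeq0~.
\end{equation}
Moreover, $B_t\preceq B_1$ for all $t\ge1$.
\end{lemma}
\begin{proof}
We compute entry by entry, with $r=|x-x'|$. We have $\sigma^2-r^2=2P$ and $r=\sigma-\kappa$, hence
\[
\sigma\kappa=\tfrac12\kappa^2+P~.
\]
Multiplying this identity by $e^{-t\sigma}\sum_{j\ge0}(t\kappa)^j/(j+1)!$ gives \eqref{eq:B}.

For the second claim we may assume $x,x'\ne o$. Expand $u\mapsto e^{-t\sqrt u}/t$ around $u=\sigma^2$ and evaluate at $r^2=\sigma^2-2P$. This gives
\[
\frac{\bar K_t}{t}=\frac{e^{-tr}-e^{-t\sigma}}t=\sum_{m\ge1}\frac{P^m}{m!}h_m(\sigma),\qquad h_1(\sigma)=\frac{e^{-t\sigma}}\sigma,\qquad h_{m+1}=-\frac{h_m'}\sigma~.
\]
By induction and integration by parts,
\[
h_m(\sigma)=\int_t^\infty e^{-z\sigma}\,\frac{((z^2-t^2)/2)^{m-1}}{(m-1)!}\,dz~.
\]
We have $0\le2P\le\sigma^2$. The expansion is valid for $2P<\sigma^2$ by analyticity, and for $2P=\sigma^2$ by monotone convergence. After multiplication by $\sigma$, its first term is $Pe^{-t\sigma}$. Using $\sigma h_m=-h_{m-1}'$ for the other terms, we get
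\[
B_t=\sum_{m\ge2}\int_t^\infty\frac{z\,((z^2-t^2)/2)^{m-2}}{m!\,(m-2)!}\ P^m\circ e^{-z\sigma}\,dz~.
\]
Each kernel $P^m\circ e^{-z\sigma}$ is positive semidefinite and does not depend on $t$. Its weight is nonnegative and nonincreasing in $t$.
\end{proof}

The first term in \eqref{eq:B} controls the leave-one-out residuals.
\begin{lemma}\label{lem:res}
Let $f\in\R^X$, $\alpha=K^{-1}f$, and $\Gamma=\alpha^\top(\kappa\circ\bar K)\alpha$. Then
\[
\sum_{x\ne o}(W_Xf)(x)^2\le\Gamma\qquad\text{and}\qquad|(W_Xf)(o)|\le|f(o)|+\sqrt\Gamma~.
\]
\end{lemma}
\begin{proof}
On $X\setminus\{o\}$, the matrix $\bar K$ is a Schur complement of $K$, so its inverse has diagonal entries $1/d_x$. Lemmas~\ref{lem:sch}(b) and \ref{lem:had} give $\kappa\circ\bar K\succeq\bar K\circ\bar K\succeq\operatorname{diag}(d_x^2)$ on this set. With \eqref{eq:loo}, this proves the first claim.

A linear combination of the $Z_x$ in which $Z_o$ has coefficient $c$ has variance at least $c^2d_o$. Apply this to combinations of the variables $Z_x-Z_o$, and then to combinations of the variables $Z_x-g(x)Z_o$, whose covariance is $\bar K$. On $X\setminus\{o\}$ we obtain $\kappa\succeq d_o\one\one^\top$ and $\bar K\succeq d_ogg^\top$. Therefore $\Gamma\ge d_o^2\big(\sum_{x\ne o}\alpha_xg(x)\big)^2$. The second claim follows from $\alpha_o=f(o)-\sum_{x\ne o}\alpha_xg(x)$ and $d_o\le1$.
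\end{proof}

We now apply these inequalities to Lagrange functions.
\begin{lemma}\label{lem:lag}
Let $\chi=K_t\gamma$ be the $K_t$-Lagrange function of $o$ in $Y\subseteq X$. Then $\gamma^\top(\kappa\circ\bar K_t)\gamma\le2/t$. If $t=1$, then $\|W_X\chi\|_2^2\le3$.
\end{lemma}
\begin{proof}
Since $g_t^\top\gamma=\chi(o)=1$, we have $\bar K_t\gamma=\chi-g_t$. Let $u=\gamma^\top(ag_t)$. The function $a\chi$ vanishes on $Y$, so
\[
\gamma^\top(\sigma\circ\bar K_t)\gamma=2\gamma^\top\big(a(\chi-g_t)\big)=-2u~.
\]
By Lemma~\ref{lem:B}, $\sigma\circ\bar K_t\succeq\frac12\kappa\circ\bar K_t+t(ag_t)(ag_t)^\top$. Hence $\frac12\gamma^\top(\kappa\circ\bar K_t)\gamma\le-2u-tu^2\le1/t$.

If $t=1$, then $K^{-1}\chi=\gamma$. By Lemma~\ref{lem:res}, the squared residuals away from $o$ sum to at most $2$. The residual at $o$ is $d_o\gamma_o$, which lies in $[0,1]$ by \eqref{eq:H} and $Y\subseteq X$.
\end{proof}

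The next lemma handles the mismatch between the kernel of the learner and that of the target. Its constant does not depend on $t$.
\begin{lemma}\label{lem:cross}
Let $t\ge1$, and let $\chi$ be the $K_t$-Lagrange function of $o$ in $Y\subseteq X$. Then $\|W_X\chi\|_2^2\le111\,\|\chi\|_{K_t}^2$. Consequently, $\Tr(W_XK_tW_X^\top)\le111\,|X|$.
\end{lemma}
\begin{proof}
Write $\chi=K_t\gamma=K\alpha$ and $H=\|\chi\|_{K_t}^2=1+\gamma^\top\bar K_t\gamma$. Define
\[
Q:=\Big(\sigma+\frac2t\Big)\circ\bar K=P\circ e^{-\sigma}+B_1+\frac2t\bar K,\qquad F:=\Big(a+\frac1t\Big)(\chi-g)~.
\]
Since $\bar K\alpha=\chi-g$, we have $\alpha^\top Q\alpha=2\alpha^\top F$, and so $\alpha^\top Q\alpha\le4\|F\|_Q^2$. We split $F$ in three parts, one for each term of $Q$:
\[
F=\underbrace{-ag}_{F_1}+\underbrace{a(\chi-g_t)}_{F_2}+\underbrace{ag_t+(\chi-g)/t}_{F_3}~.
\]
First, $P\succeq aa^\top$ gives $\|F_1\|^2_{P\circ e^{-\sigma}}\le1$.

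Second, $F_2=\sum_{j\ge1}a\,(T_{t,j}\gamma)$, and Lemma~\ref{lem:B} gives $B_1\succeq B_t\succeq\sum_{j\ge1}(aa^\top)\circ T_{t,j}/(j+1)$. Also,
\[
\sum_{j\ge1}(j+1)T_{t,j}=\bar K_t+T_{t,1}+t\,\kappa\circ\bar K_t\preceq2\bar K_t+t\,\kappa\circ\bar K_t~.
\]
By \eqref{eq:facts} and Lemma~\ref{lem:lag},
\[
\|F_2\|_{B_1}^2\le\sum_{j\ge1}(j+1)\,\gamma^\top T_{t,j}\gamma\le2(H-1)+2=2H~.
\]

Third, the norms $\|\cdot\|_{\bar K}$ and $\|\cdot\|_K$ agree on functions that vanish at $o$. Indeed, $u=K\alpha'$ and $u(o)=g^\top\alpha'=0$ imply $u=\bar K\alpha'$. Lemma~\ref{lem:sch}(a,c) then gives $\|ag_t\|_{\bar K}^2\le2/t$ and $\|\chi-g\|_{\bar K}^2=\alpha^\top\bar K\alpha\le\|\chi\|_K^2\le tH$. Since $H\ge1$,
\[
\|F_3\|^2_{2\bar K/t}\le\tfrac12\big(\sqrt2+\sqrt H\big)^2\le3H~.
\]

By \eqref{eq:facts}, $\|F\|_Q^2\le6H$, and so $\alpha^\top Q\alpha\le24H$. Since $Q\succeq B_1\succeq\frac12\kappa\circ\bar K$, Lemma~\ref{lem:res} applies with $\Gamma\le48H$. It gives
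\[
\|W_X\chi\|_2^2\le48H+\big(1+\sqrt{48H}\big)^2\le111H~.
\]
The trace bound follows from \eqref{eq:chol}, because $\delta_j^t\|\chi_j\|_{K_t}^2=1$ by \eqref{eq:H}.
\end{proof}

It remains to replace the number of points in Lemma~\ref{lem:cross} by the online error of the optimal predictor.
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an ordered set $X=\{z_1,\dots,z_m\}$ and $t\ge1$. We claim that
\begin{equation}\label{eq:det}
\Tr(W_XK_tW_X^\top)\le151\sum_{j=1}^m\delta_j^t~.
\end{equation}

We first compare $\delta_j^t$ with $\delta_j^1$ for $j\ge2$. Take $o=z_j$ and $\chi_j=K_t\gamma$. On $\{z_1,\dots,z_{j-1}\}$ we have $\bar K_t\gamma=-g_t$. Hence, with norms computed on that set,
\[
1/\delta_j^t-1=\gamma^\top\bar K_t\gamma=\|g_t\|_{\bar K_t}^2=\|\one\|^2_{e^{t\kappa}-1}~.
\]
Comparing power series gives $e^{t\kappa}-1\succeq t(e^\kappa-1)$. Therefore $1/\delta_j^t-1\le(1/\delta_j^1-1)/t\le1/(t\delta_j^1)$.

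Let $N$ be the set of the points $z_j$ with $\delta_j^t\ge6/7$. It contains $z_1$. By the last inequality,
\begin{equation}\label{eq:net}
|N|\le\frac76\sum_{z_j\in N}\delta_j^t\qquad\text{and}\qquad t\delta_j^1\le7\delta_j^t\quad\text{for } z_j\notin N~.
\end{equation}
Let $f$ be a centered Gaussian vector with covariance $K_t$, and let $I_Nf$ be its $K$-interpolant from the nodes $N$. We treat $I_Nf$ and $f-I_Nf$ separately.

The coefficient vector $K^{-1}I_Nf$ is supported on $N$, and the variances $d_x$ are smaller in $X$ than in $N$. So \eqref{eq:loo} and Lemma~\ref{lem:cross}, applied to the set $N$, give
\[
\E\|W_XI_Nf\|_2^2\le\E\|W_Nf\|_2^2\le111\,|N|~.
\]
By Lemma~\ref{lem:sch}(a), the covariance of $f-I_Nf$ is at most $t(I-I_N)K(I-I_N)^\top$. This is $t$ times the covariance $K$ conditioned on $N$. Apply \eqref{eq:chol} to $K$, listing $N$ first and then the other points in their original order. The conditioned covariance is then $\sum_{z_j\notin N}\delta_j'\chi_j'\chi_j'^\top$, where each $\chi_j'$ is a $K$-Lagrange function and $\delta_j'\le\delta_j^1$. Lemma~\ref{lem:lag} gives
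\[
\E\|W_X(f-I_Nf)\|_2^2\le3t\sum_{z_j\notin N}\delta_j^1~.
\]
By the triangle inequality, \eqref{eq:net}, and the Cauchy--Schwarz inequality,
\[
\big(\E\|W_Xf\|_2^2\big)^{1/2}\le\Big(129.5\sum_{z_j\in N}\delta_j^t\Big)^{1/2}+\Big(21\sum_{z_j\notin N}\delta_j^t\Big)^{1/2}\le\Big(150.5\sum_j\delta_j^t\Big)^{1/2}.
\]
This proves \eqref{eq:det}.

Now let $X$ list the distinct points among $x_1,\dots,x_{n+1}$ in order of first appearance, and integrate \eqref{eq:det} against $\pi$. An integral of minima is at most the minimum of the integral, and a repeated point has zero conditional variance. Hence, given the inputs,
\[
\E_{\frho}\|W_X\frho\|_2^2=\int\Tr(W_XK_tW_X^\top)\,d\pi(t)\le151\sum_{k=0}^n\delta_C\big(x_{k+1}\mid\{x_1,\dots,x_k\}\big)~.
\]
Take the expectation over the inputs and use \eqref{eq:exch}.
\end{proof}

\section{Detailed Comparison with Previous Results}
\label{sec:rel}

We restrict the comparison to results on noiseless labels and on misspecified kernels.

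The closest distribution-free guarantees are those of \cite{JCO19} and the leave-one-out bound of Zhang \cite{Zha03}. On noiseless problems they give, respectively,
\[
\Big(1+\frac1{\lambda n}\Big)\lambda^{2\beta}\|L_K^{-\beta}\frho\|_\rho^2\qquad\text{and}\qquad\Big(1+\frac2{\lambda n}\Big)^2\lambda^{2\beta}\|L_K^{-\beta}\frho\|_\rho^2~.
\]
Both hold for every kernel bounded by one, and both diverge as $\lambda\to0$ when $\beta<1/2$. Theorems~\ref{thm:source} and \ref{thm:lower}(i) show that, for the Laplace kernel, interpolation behaves in the worst case like the first bound at $\lambda=n^{-2}$. We borrow from \cite{JCO19} the use of online conditional variances and of a random sample size.

The targets of Theorem~\ref{thm:main} are outside the reach of Theorem~\ref{thm:source}. Take $\rho_X$ uniform on $[0,1]^d$ with $d\ge2$, and a Gaussian Mat\'ern target with $\nu<1/2$. The source condition holds only for $\beta<\nu/(d+1)$, which is below $1/4$. Also, $\Tr[L_K^b]<\infty$ for $b>d/(d+1)$. These problems thus belong to the hard regime $2\beta+b<1$. The bounds of \cite{JCO19}, with tuned $\lambda>0$, give exponents up to $2\nu/(2\nu+d)$ for each target. Corollary~\ref{cor:main}(ii) gives the exponent $2\nu/d$ on average over the target, with $\lambda=0$.

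Interpolation of targets that are rougher than the kernel has a long history in approximation theory and spatial statistics. The error bounds of \cite{NWW06,WBG21} for fixed targets, and of \cite{TW20} for Mat\'ern fields, contain a power of the mesh ratio, that is, the fill distance divided by the smallest distance between nodes. They give optimal rates for quasi-uniform nodes on regular domains, with constants that depend on the dimension. For independent samples the mesh ratio is unbounded, even under the uniform distribution. The bounds on Lagrange functions in \cite{HNW10} also assume quasi-uniform nodes. Stein's theory of asymptotically efficient prediction \cite{Ste99} allows general designs, but it requires the assumed and true covariances to have the same high-frequency behavior. Theorem~\ref{thm:main} needs none of these conditions. To our knowledge, it is the first bound of this kind under misspecified smoothness that holds for all input distributions.

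Learning curves with a mismatched random target were studied in \cite{Sol01,SGW20}. In particular, \cite{SGW20} derives the exponent $2\nu/d$ for inputs on a regular lattice. The analyses in \cite{BCP20,CLKZ21} predict noiseless rates from the spectrum, through the replica method or a Gaussian model of the features. Rigorous versions require an embedding condition \cite{LZL23}, or pointwise control of the eigenfunctions together with a condition number of the Gram matrix \cite{BS24}. Those works cover more kernels and smoother targets than we do. For rough Mat\'ern targets, Corollary~\ref{cor:main}(ii) attains the lattice exponent under every input distribution, with $d$ replaced by the covering dimension. Theorem~\ref{thm:lower}(i) shows that a source condition alone cannot give such a result.

\section{Discussion and Open Problems}
\label{sec:conc}

We have shown that, on noiseless problems with a typical rough target, Laplace interpolation is within a constant of the averaged optimal learning curve, whatever the inputs are. For worst-case targets, regularization improves the rate as soon as the target leaves the RKHS, and it is necessary for a uniform rate when $\beta\le1/4$. The example behind Theorem~\ref{thm:lower}(i) explains the difference. It has many pairs of nearly equal inputs whose label differences all point in the same direction. A rough isotropic target is unlikely to be aligned in this way.

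Our results have three main limitations. First, Theorem~\ref{thm:main} is an average over the target, and it says nothing about covariances smoother than the Laplace kernel. Second, the constant $151$ is not optimized. Third, the dimension in Theorem~\ref{thm:lower} grows with $n$, so the worst-case rate may be better in a fixed dimension or under a condition on the eigenvalue decay.

It would be interesting to extend Theorem~\ref{thm:main} to the neural tangent kernel of ReLU networks, which has the same singularity on the diagonal. Another problem is to find the threshold for other kernels. For $e^{-|x-x'|^\gamma}$ with $0<\gamma<2$, a rescaling of our example suggests $\beta=\gamma/4$, but we have proved this only for $\gamma=1$.

\begin{thebibliography}{99}
\bibitem{BS24} D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. \emph{ICML}, 2024.
\bibitem{BMM18} M.~Belkin, S.~Ma, and S.~Mandal. To understand deep learning we need to understand kernel learning. \emph{ICML}, 2018.
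\bibitem{BCP20} B.~Bordelon, A.~Canatar, and C.~Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 2020.
\bibitem{CLKZ21} H.~Cui, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. Generalization error rates in kernel regression: The crossover from the noiseless to noisy regime. \emph{NeurIPS}, 2021.
\bibitem{Dub83} O.~Dubrule. Cross validation of kriging in a unique neighborhood. \emph{Mathematical Geology}, 1983.
\bibitem{HNW10} T.~Hangelbroek, F.~J. Narcowich, and J.~D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, 2010.
\bibitem{JCO19} K.-S. Jun, A.~Cutkosky, and F.~Orabona. Kernel truncated randomized ridge regression: Optimal rates and low noise acceleration. \emph{NeurIPS}, 2019.
\bibitem{LZL23} Y.~Li, H.~Zhang, and Q.~Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. \emph{NeurIPS}, 2023.
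\bibitem{LR20} T.~Liang and A.~Rakhlin. Just interpolate: Kernel ``ridgeless'' regression can generalize. \emph{Ann. Statist.}, 2020.
\bibitem{MM14} S.~Mayboroda and V.~Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. \emph{Invent. Math.}, 2014.
\bibitem{NWW06} F.~J. Narcowich, J.~D. Ward, and H.~Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.}, 2006.
\bibitem{Sch38} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 1938.
\bibitem{Sol01} P.~Sollich. Gaussian process regression with mismatched models. \emph{NIPS}, 2001.
\bibitem{SGW20} S.~Spigler, M.~Geiger, and M.~Wyart. Asymptotic learning curves of kernel methods: Empirical data versus teacher--student paradigm. \emph{J. Stat. Mech.}, 2020.
\bibitem{Ste99} M.~L. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.
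\bibitem{TW20} R.~Tuo and W.~Wang. Kriging prediction with isotropic Mat\'ern correlations: Robustness and experimental designs. \emph{JMLR}, 2020.
\bibitem{WBG21} G.~Wynne, F.-X. Briol, and M.~Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. \emph{JMLR}, 2021.
\bibitem{Zha03} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 2003.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:had}]
Let $\phi_1,\dots,\phi_m$ have Gram matrix $Q$. The squared distance from $\phi_i$ to the span of the other vectors is $q_i=1/(Q^{-1})_{ii}$. Let $(u_i)$ and $(u_i')$ be the Gram--Schmidt bases obtained in increasing and in decreasing order of the index. Then $\langle\phi_l,u_i\rangle=0$ for $l<i$ and $\langle\phi_l,u_i'\rangle=0$ for $l>i$. Also, $\langle\phi_i,u_i\rangle^2$ and $\langle\phi_i,u_i'\rangle^2$ are at least $q_i$. The tensors $u_i\otimes u_i'$ are orthonormal, so Bessel's inequality gives
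\[
c^\top(Q\circ Q)c=\Big\|\sum_lc_l\,\phi_l\otimes\phi_l\Big\|^2\ge\sum_ic_i^2\langle\phi_i,u_i\rangle^2\langle\phi_i,u_i'\rangle^2\ge\sum_ic_i^2q_i^2~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sch}]
Let $G_s(x,x')=e^{-s|x-x'|^2}$, $\mu(s)=(4\pi s^3)^{-1/2}$, and $\mu_t(s)=te^{-t^2/4s}\mu(s)$, where $\pi$ is here the usual constant. We use the classical representations (see \cite{Sch38})
\begin{equation}\label{eq:sch}
K_t=\int_0^\infty G_s\,\mu_t(s)\,ds,\qquad|x-x'|=\int_0^\infty\big(1-G_s(x,x')\big)\mu(s)\,ds~.
\end{equation}
Claim (a) follows from $\mu_t\le t\mu_1$.

The kernel $G_s(x,x')-G_s(x,o)-G_s(o,x')+1$ is positive semidefinite. Its integral against $\mu$ is $\kappa$. Its integral against $\mu_1\le\mu$ is the covariance of $(Z_x-Z_o)_x$, which equals $\bar K+(\one-g)(\one-g)^\top$. This proves (b).

Finally, $ag_t=-\partial_tK_t(\cdot,o)=-\int G_s(\cdot,o)\,\partial_t\mu_t(s)\,ds$, and $(\alpha^\top G_s(\cdot,o))^2\le\alpha^\top G_s\alpha$ for all $\alpha$. By the Cauchy--Schwarz inequality, $\|ag_t\|_{K_t}^2\le\int(\partial_t\ln\mu_t)^2\mu_t\,ds$. Under the probability density $\mu_t$, the variable $z=t/\sqrt{2s}$ is the absolute value of a standard normal, and $\partial_t\ln\mu_t=(1-z^2)/t$. So the integral equals $2/t^2$.
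\end{proof}

\section{Proof of Theorem~\ref{thm:source}}

Let $m=n+1$ and $h\in\HK$. With $\alpha=K^{-1}h$ on $X$, Lemma~\ref{lem:had} and $K\circ K=K_2\preceq2K$ give
\[
\|W_Xh\|_2^2\le\alpha^\top(K\circ K)\alpha\le2\alpha^\top K\alpha\le2\|h\|^2~.
\]
Lemma~\ref{lem:lag} with $Y=X$ shows that each column of $W_X$ has squared norm at most $3$. Hence $\|W_Xu\|_2^2\le3m\|u\|_2^2$ for all $u$. For $u=\frho-h$ we have $\E\|u\|_2^2\le m\|\frho-h\|_\rho^2$. So \eqref{eq:exch} gives, with $\lambda=m^{-2}$,
\[
\E\,\Risk(\hat f_n)\le\frac1m\Big(\sqrt2\,\|h\|+\sqrt3\,m\|\frho-h\|_\rho\Big)^2\le5m\Big(\lambda\|h\|^2+\|\frho-h\|_\rho^2\Big)~.
\]
Write $\frho=\sum_i\lambda_i^\beta c_i\Phi_i$, where $(\lambda_i,\Phi_i)$ are the eigenpairs of $L_K$ with $\lambda_i>0$. The choice $h=(L_K+\lambda)^{-1}L_K\frho$ makes the last bracket equal to
\[
\sum_i\frac{\lambda\,\lambda_i^{2\beta}}{\lambda+\lambda_i}\,c_i^2\le\lambda^{2\beta}\sum_ic_i^2~.
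\]
This proves the bound. For $\beta=1/4$, the same computation bounds the risk by $5\sum_i\frac{\sqrt{\lambda\lambda_i}}{\lambda+\lambda_i}c_i^2$, which tends to $0$ by dominated convergence. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In this section $n$ is large, all implicit constants are absolute, and $c>0$ may change from line to line.

Let $v,e_1,e_2,\dots$ be orthonormal, and write $(j,h)$ for the point $e_j+hv$. Let $\Psi(h)=\exp(-\sqrt{2+h^2})$. On these points, a centered Gaussian field with covariance $K$ can be written as
\[
Z(j,h)=U(h)+V_j(h)~,
\]
where $U,V_1,V_2,\dots$ are independent stationary Gaussian processes. The covariance function of $U$ is $\Psi(h)$, and that of each $V_j$ is $e^{-|h|}-\Psi(h)$. Both are valid by \eqref{eq:sch}, with mixing densities $e^{-2s}\mu_1$ and $(1-e^{-2s})\mu_1$.

We denote odd parts by $U^-(h)=(U(h)-U(-h))/2$, and similarly for the other functions. The odd and even parts of each process are independent. Since $\Psi$ is smooth and $\Psi''(0)<0$, for small $h>0$ we have
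\begin{equation}\label{eq:gadget}
U^-(h)=hU'(0)+O(h^3)\ \text{ in } L^2,\qquad\Var U'(0)>0,\qquad\frac h2\le\Var V_j^-(h)\le h~.
\end{equation}
Also, $\Var V_j(h)=1-e^{-\sqrt2}\ge3/4$.

\paragraph{Part (i).} Let $\eta=1/n$, $\zeta=1/\sqrt n$, and $\omega=(2n^2)^{-\beta}$. Let $\rho_X$ be uniform on the following $4n$ points:
\begin{itemize}
\item the \emph{twins} $(j,\pm\eta)$ for $j\le n$, with labels $\pm\omega$;
\item the \emph{probes} $(j,\zeta)$ for $n<j\le2n$ and $(j,-\zeta)$ for $2n<j\le3n$, with label $0$.
\end{itemize}
The matrix $K$ dominates the block-diagonal covariance of the $V_j$. Hence $\|\frho\|_K^2\le n\omega^2/\Var V_j^-(\eta)\le2n^2\omega^2$ on the support. H\"older's inequality in the eigenbasis of $L_K$ gives
\[
\|L_K^{-\beta}\frho\|_\rho^2\le\|\frho\|_\rho^{2-4\beta}\|\frho\|_K^{4\beta}\le\omega^2(2n^2)^{2\beta}=1~.
\]

Draw $k\in[n/2,n]$ samples, and let $J$ be the set of indices $j$ for which both twins are sampled. We have $\E|J|/n\ge(1-e^{-1/8})^2-o(1)\ge1/100$. Since $|J|\le n$, the event $|J|\ge n/200$ has probability at least $1/200$. Fix a sample in this event. At least $n/100$ of the draws are twins, so at least $n/100$ probes of each sign are not sampled.

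Let $\Lambda(\xi;y)$ be the conditional mean of a jointly Gaussian centered variable $\xi$, given that $Z=y$ on the sample. It is bilinear, and $|\Lambda(\xi;y)|\le\|\xi\|_{L^2}\|y\|_K$. Let $y$ be the labels. At an unsampled probe of height $\pm\zeta$, the interpolant equals $\Lambda(U(\pm\zeta);y)$. One of these two values is at least $|\Delta|$ in absolute value, where $\Delta:=\Lambda(U^-(\zeta);y)$. Therefore
\begin{equation}\label{eq:probe}
\Risk(T\circ\hat f_k)\ge\min(1,\Delta^2)/400~.
\end{equation}

Write $y=y'+y''$, where $y'$ is supported on the complete pairs and $y''$ on the twins sampled alone. As above, $\|y'\|_K^2\le2n^2\omega^2$ and $\|y''\|_K^2\le\frac43n\omega^2$. Let $A=U^-(\eta)$. By \eqref{eq:gadget}, $U^-(\zeta)=\sqrt n\,A+O(\zeta^3)$ and $\|U^-(\zeta)\|_{L^2}=O(\zeta)$. Hence
\[
\Delta=\sqrt n\,\Lambda(A;y')+O(\zeta^3n\omega)+O(\zeta\sqrt n\,\omega)=\sqrt n\,\Lambda(A;y')+O(\omega)~.
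\]

It remains to show that $\Lambda(A;y')\ge c\,\omega$. Let $\bar V=\frac1{|J|}\sum_{j\in J}V_j^-(\eta)$, so that $\Var\bar V\le200\eta^2$. Observing $Z$ on the sample is equivalent to observing two things:
\begin{itemize}
\item the average odd part of the complete pairs, $D=A+\bar V$;
\item a vector $R$, made of the differences $V_j^-(\eta)-\bar V$ for $j\in J$, the even parts of the complete pairs, and the values at all other sampled points.
\end{itemize}
The variable $\bar V$ is independent of $(A,R)$. The data $y'$ correspond to $D=\omega$ and $R=0$. Thus
\[
\Lambda(A;y')=\frac{\Var(A\mid R)}{\Var(A\mid R)+\Var\bar V}\ \omega~.
\]
To bound $\Var(A\mid R)$ from below, reveal the even part of $U$ as well. The only information left on $U^-$ consists of at most $n$ variables $\xi_i\in\{\pm U^-(\eta),\pm U^-(\zeta)\}$, each observed with independent noise of variance at least $3/4$. A predictor of $A$ with weights $w$ has mean squared error at least $\|A-\sum_iw_i\xi_i\|_{L^2}^2+\frac34|w|^2$. On the other hand,
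\[
\|A\|_{L^2}\le\Big\|A-\sum_iw_i\xi_i\Big\|_{L^2}+|w|\Big(\sum_i\Var\xi_i\Big)^{1/2},\qquad\sum_i\Var\xi_i=O(n\zeta^2)=O(1)~.
\]
Hence $\Var(A\mid R)\ge c\Var A\ge c\eta^2$, and so $\Lambda(A;y')\ge c\,\omega$. It follows that $\Delta^2\ge cn\omega^2\ge cn^{1-4\beta}$, and \eqref{eq:probe} gives the claim for $T\circ\hat f_k$. Clipping does not increase the risk, because $|\frho|\le1$.

\paragraph{Part (ii).} Let $m=\lfloor n/(8\ln n)\rfloor$ and $\eta=1/m$. Put mass $1/n$ on the point $v$, and spread the remaining mass uniformly on the twins $(j,\pm\eta)$, $j\le m$. A sample of size $n$ misses a given twin with probability at most $n^{-3}$. So, with probability at least $1/4$, the sample contains all the twins and not $v$.

On this event, by symmetry, $\hat f_n(v)$ equals $w\sum_j\frho^-(j,\eta)$ plus a combination of even parts, where
\[
w=\frac{\frac12\big(e^{-\sqrt{1+(1-\eta)^2}}-e^{-\sqrt{1+(1+\eta)^2}}\big)}{\Var V_1^-(\eta)+m\Var U^-(\eta)}\ge c~.
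\]
Take $C=K_t$. As $t\to\infty$, $C$ tends to the identity on the support. In this limit $\varepsilon_n$ is the probability that a new point is unsampled, which is at most $2/n$. Also, the odd parts $\frho^-(j,\eta)$ have variance $1/2$, and they are uncorrelated with each other, with the even parts, and with $\frho(v)$. So the expected risk is at least $\frac14\cdot\frac1n\cdot\frac{w^2m}2\ge c/\ln n$. By continuity, a large finite $t$ gives the claim. \qed

\section{Proof of Corollary~\ref{cor:main}}

Part (i) follows from Theorem~\ref{thm:main} and $\sum_{k=0}^n(k+1)^{-p}\le(n+1)^{1-p}/(1-p)$.

For part (ii), let $r_k$ be the distance from $x_{k+1}$ to its nearest neighbor among $x_1,\dots,x_k$. The nearest neighbor rule is linear in the labels, so $\varepsilon_k=O\big(\E\min(1,r_k)^{2\nu}\big)$. Partition the support into at most $Mr^{-s}$ cells of diameter at most $2r$, with masses $p_i$. Then
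\[
\Pr(r_k>2r)\le\sum_ip_i(1-p_i)^k\le Mr^{-s}/k~.
\]
Integrating this tail bound and using $s>2\nu$ gives $\varepsilon_k=O(k^{-2\nu/s})$. Now apply part (i).

For part (iii), discard repeated nodes. The Laplace interpolant with bandwidth $\ell$ can be written as
\[
x\mapsto c_0-\sum_ic_i\,\ell\big(1-e^{-|x-x_i|/\ell}\big),\qquad\sum_{i\ge1}c_i=c_0/\ell~.
\]
As $\ell\to\infty$, the linear system for its coefficients converges to the system that defines the rule in (iii). The limit system is nonsingular, because by \eqref{eq:sch} the distance matrix is negative definite on vectors with zero sum. Hence the leave-one-out weights converge.

Fix $t>0$ and the inputs $x_1,\dots,x_{n+1}$. After rescaling, \eqref{eq:det} bounds the total leave-one-out error on a target with covariance $K_t$ by $151\sum_j\delta_j^t$, for every $\ell\ge1/t$. The same bound then holds for the limit rule. For $t=0$ the target is constant, and the limit rule makes no error. Integrating against $\pi$ as in the proof of Theorem~\ref{thm:main} gives the result. The equivalence with completely monotone covariances is Bernstein's theorem. \qed

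\end{document}
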